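# Distributed Control Protocol Synthesis for Memoryless Linear Networks: Which System Graphs Admit an Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed synthesis for acyclic networks of memoryless affine subsystems with rational data. Each subsystem has its own polytopes of controls and external inputs, and its own polyhedral guarantee. Each controller is a possibly nonlinear function of the inputs of its subsystem. We determine the system graphs on which synthesis can be carried out by an algorithm.

If any two nodes are joined by at most one directed path, one linear program yields local contracts and optimal controllers. On every other graph, the existence of controllers is undecidable, and no algorithm approximates the optimal worst-case violation of continuous controllers.

For controllers that may be discontinuous but must tolerate some positive measurement error, the boundary is different. Their optimal violation can be approximated if and only if any two internally disjoint paths with common ends start at a root and have at most two edges each. The obstruction is Witsenhausen's two-controller information pattern. All negative results hold with fixed signal dimensions.

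## I. Introduction

Large control systems are built from subsystems whose controllers see only local signals. Assume-guarantee contracts allow such controllers to be designed separately. However, a failed search for contracts does not normally show that the specification is unachievable. It is therefore important to know when contracts are complete, and whether another method can succeed when they are not.

For finite-state systems over an infinite horizon, decidability depends on the architecture [2]–[4]. Sahin and Ozay [1] considered a single step of an acyclic Boolean network. They showed that synthesis is NEXPTIME-complete. They also gave a contract-based algorithm that is complete when the assumption and the guarantee are conjunctions of local ones and the system graph is a forest. They closed by asking how these conditions relate to the structures known in decentralized control for other system classes.

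In this work, we answer that question for linear subsystems with polytopic constraints. The forest condition, read with directed paths, turns out to be exactly the boundary of decidability. Outside it, no sound and complete synthesis algorithm exists, whether based on contracts or not. We also find the larger class of graphs on which noise-tolerant controllers can be optimized to any accuracy. Dropping either of the other two conditions of [1] makes synthesis undecidable even on a path.

Witsenhausen [5] showed that nonlinear signaling can be useful in linear systems. Partial nestedness [6] and quadratic invariance [7] are the classical conditions that restore convexity. Discrete versions of Witsenhausen's problem are NP-hard to solve [8] and to approximate [9], while his original stochastic problem admits convergent finite approximations [10]. For constrained linear networks, contracts give convex inner approximations [11].

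The closest positive result we know is due to Darivianakis et al. [12]. They show, over a finite horizon, that exchanging local sets is as good as partially nested information on acyclic graphs of depth one. Multitrees also occur in structural results for partially nested LQG control [13]. We know of no earlier classification of all graphs for the problem treated here.

Several of our tools are borrowed. Interpolating controls between vertices is standard [14], as is hiding a message in a small perturbation of a control [15]. Simulation of machines by piecewise affine maps appears in [16]. Contractibility of loops was used to prove undecidability of wait-free tasks in [17], [18]. Our reductions show how convex constraints on just two controllers can enforce these nonconvex structures.

## II. Preliminaries

### A. Notation

The maximum norm is denoted by $|\cdot|$. Polytopes are nonempty, bounded and rational. Affine maps in the problem data are rational.

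### B. Graph theory

Graphs are finite, directed and acyclic, with no parallel edges. Paths are directed. The parents of node $i$ form the set $\mathrm{pa}(i)$. A *root* is a node without parents. Every node counts as one of its own ancestors.

**Definition 1.** A *bypass* is a pair of distinct paths with the same first and last nodes and no other node in common. A graph is a *multitree* if it has no bypass. It is *shallow* if every bypass starts at a root and each of its two paths has at most two edges.

Equivalently, a multitree has at most one path between any two nodes. This is the forest condition as defined in [1], although the proof there treats nodes with a single parent.

Three small graphs play a special role:

- the *triangle*, with edges $1\to2\to3$ and $1\to3$;
- $\mathcal W_1$, with edges $1\to2\to3\to4$ and $1\to4$;
- $\mathcal W_2$, with edges $1\to2\to3\to4$ and $2\to4$.

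**Lemma 1.** A graph that is not a multitree contains a subdivision of the triangle. A graph that is not shallow contains a subdivision of $\mathcal W_1$ or $\mathcal W_2$.

*Proof.* One path of any bypass has an interior node, so a bypass is a subdivided triangle. If one path has at least three edges, the bypass is a subdivision of $\mathcal W_1$. If its first node has a parent, that parent lies outside the bypass by acyclicity. Adding it gives a subdivision of $\mathcal W_2$. ∎

### C. Linear systems and networks

A *linear network* on a graph $\mathcal G$ has a subsystem $S_i$ at each node. Subsystem $S_i$ has a control $u_i$ in a polytope $U_i$, an external input $e_i$, and an output

$$y_i=f_i(u_i,o_i),\qquad o_i=\big(e_i,\,(C_{ji}y_j)_{j\in \mathrm{pa}(i)}\big).$$

Here $f_i$ is affine, and $C_{ji}$ selects the coordinates of $y_j$ that are wired to $S_i$. A subsystem has no control if $U_i$ is a point.

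### D. Specifications

The *assumption* is that $e_i\in A_i$ for every $i$, where each $A_i$ is a polytope. The *guarantee* is that $g_i(y_i)\le0$ for every $i$, where each $g_i$ is a maximum of finitely many affine functions. Both are conjunctions of local conditions.

### E. Control protocol synthesis

A *protocol* $\pi$ assigns to each subsystem a controller $\pi_i$, which maps the whole Euclidean space containing $o_i$ into $U_i$. With reading errors $\nu_i$, the controls are $u_i=\pi_i(o_i+\nu_i)$. The *violation* at error level $\eta\ge0$ is

$$V_\eta(\pi)=\sup\Big\{\max_i g_i(y_i)\ :\ e_i\in A_i,\ |\nu_i|\le\eta\ \text{ for all } i\Big\}.$$

We consider three optimal values:

$$V^{\rm all}=\inf_\pi V_0(\pi),\qquad V^{\rm rob}=\inf_{\pi,\ \eta>0}V_\eta(\pi),\qquad V^{\rm con}=\inf_{\pi\text{ continuous}}V_0(\pi).$$

The value $V^{\rm rob}$ allows switching and sensors of any finite precision. Under a continuous protocol, the outputs are uniformly continuous in $(e,\nu)$ on compact sets. Hence

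$$V^{\rm all}\le V^{\rm rob}\le V^{\rm con}.\tag{1}$$

## III. Problem Statement

In both problems, the graph $\mathcal G$ is fixed.

**Problem 1.** Given a linear network on $\mathcal G$ with its specification, decide whether some protocol has $V_0(\pi)\le0$.

**Problem 2.** Given also a rational $\varepsilon>0$, compute a specified one of the values in (1) to within $\varepsilon$.

A value is *computable on* $\mathcal G$ if an algorithm solves Problem 2 for it.

**Theorem 1 (Classification).**

(a) If $\mathcal G$ is a multitree, the three values coincide with the optimum of a linear program. A continuous piecewise affine protocol obtained from local contracts attains this optimum. In particular, Problems 1 and 2 are solvable.

(b) If $\mathcal G$ is not a multitree, Problem 1 is undecidable on $\mathcal G$, both for arbitrary and for continuous protocols. Moreover, $V^{\rm con}$ is not computable on $\mathcal G$.

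(c) The value $V^{\rm rob}$ is computable on $\mathcal G$ if and only if $\mathcal G$ is shallow.

The negative statements hold with the dimensions of all signals fixed.

We prove (b) in this section, the positive statements in Section IV, and the negative half of (c) in Section VI.

By Lemma 1, it suffices to prove the negative statements on the three small graphs. To transfer an instance to $\mathcal G$, let the subdividing nodes copy their input and let unused edges carry the constant zero. The added nodes have no control and have $g_i=0$. All our hard instances have nonnegative violation, so the transfer preserves realizability and the three values.

### A. Test networks

The reductions use an *encoder*, a *decoder*, and a *monitor* without control. The encoder chooses a message $a$ from a box, and the decoder chooses an answer $c$ from a box. There may also be a public input $x$ and a noise $w$, each ranging over a polytope.

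A *test* consists of a polytope $D$ and finitely many affine inequalities $\psi(x,p,a,c)\le0$ with parameter $p\in D$. Equalities and norm bounds abbreviate lists of such inequalities. We omit $p$ when it is not needed.

Given tests $1,\dots,m$, the network is as follows.

- The encoder has external input $(x,\lambda,p_1,\dots,p_m)$, where $\lambda$ lies in the probability simplex and $p_j\in D_j$.
- The decoder has input $(x,a+w)$.
- The monitor receives and outputs $(x,\lambda,p_1,\dots,p_m,a,c)$.

The monitor's guarantee function is the maximum of $0$ and all the expressions

$$\psi(x,p_j,a,c)-M(1-\lambda_j),\qquad \psi\text{ in test }j.$$

Here $M/3$ bounds every $|\psi|$ on its domain. All other guarantee functions are zero.

Without $x$ and $w$, this is a network on the triangle. With them, it can be placed on either $\mathcal W_1$ or $\mathcal W_2$. Nodes 1, 3 and 4 are then the encoder, decoder and monitor. Node 2 has no control and adds its external input $w$ to the message. In $\mathcal W_2$, it also forwards the encoder's data to the monitor.

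A *rule* for a test chooses $a$ from a reading of $(x,p)$. For a given decoder and error level, the rule *passes within* $\varepsilon$ if all the test's functions satisfy $\psi\le\varepsilon$ for all $x,p,w$ and all reading errors. It *passes* if this holds with $\varepsilon=0$.

**Lemma 2.** Fix a decoder and $0\le\eta\le1/20$.

(i) If each test is passed by some rule, some encoder achieves $V_\eta=0$. It is continuous if the rules are.

(ii) If an encoder achieves $V_\eta\le\varepsilon$, each test is passed within $\varepsilon$ by some rule. The rules are continuous if the encoder is.

*Proof.* For (i), let $a_j$ be the message prescribed by rule $j$, and let $\tilde\lambda$ be the reading of $\lambda$. Choose a continuous $\theta$ that is $0$ below $0.55$ and $1$ above $0.6$. Send the projection of $\sum_j\theta(\tilde\lambda_j)a_j$ onto the message box. If $\lambda_j\le2/3$, the expressions of test $j$ are nonpositive by the choice of $M$. If $\lambda_j>2/3$, the message is $a_j$.

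For (ii), set $\lambda$ to the $j$th unit vector and fix the parameters of the other tests. Let these be read without error. ∎

### B. Arbitrary protocols

**Proposition 1.** Problem 1 is undecidable on the triangle.

*Proof.* Fix a deterministic two-counter machine for which halting from a given configuration is undecidable [19]. Its states are $1,\dots,\kappa$, and $\kappa$ is the halting state. For each other state and each pattern of zero and positive counters, there is one instruction. It sets the next state and adds a vector in $\{-1,0,1\}^2$ to the counters, never decrementing a zero counter.

Encode the configuration $(s,n_1,n_2)$ by $(s/\kappa,2^{-n_1},2^{-n_2})\in[0,1]^3$, and let $\xi_0$ encode the initial configuration. An instruction $\rho$ applies exactly when the code lies in the box $D_\rho=\{s/\kappa\}\times J_1\times J_2$. Here $J_i=\{1\}$ if $\rho$ expects counter $i$ to be zero, and $J_i=[0,1/2]$ otherwise. The effect of $\rho$ is an affine map $T_\rho:D_\rho\to[0,1]^3$.

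Use messages $a=(\xi,t)\in[0,1]^3\times[0,1]$ and answers $c=(h,b)\in[0,1]^2$, with the following tests.

1. For $p\in[0,1]^3\times[0,\frac12]$: $a=p$ and $h=t$.
2. For $p\in[0,1]^3\times[\frac12,1]$: $a=p$ and $h=1-t$.
3. $a=(\xi_0,0)$ and $b=1$.
4. One test for each $\rho$, with $p\in D_\rho$: $h=0$, $b=t$, $|\xi-p|\le t$ and $|\xi-T_\rho p|\le1-t$.
5. For $p\in[0,1]^3$: $h=0$, $b=1-t$ and $\xi=p$.
6. For $p\in\{1\}\times[0,1]^2$: $a=(p,0)$ and $b=0$.

We show that some decoder allows all tests to be passed at $\eta=0$ if and only if the machine never halts. Lemma 2 then gives the result.

Suppose all tests are passed, and regard $h$ and $b$ as functions of the message. Tests 1 and 2 force $h(\xi,t)=\min(t,1-t)$. Therefore every message used in tests 4 and 5 has $t\in\{0,1\}$.

Let $p\in D_\rho$ satisfy $b(p,0)=1$. In test 4, the choice $t=0$ would require $b(p,0)=0$. Hence $t=1$, and $b(T_\rho p,1)=1$. In test 5 with parameter $T_\rho p$, the choice $t=1$ is now excluded. Hence $b(T_\rho p,0)=1$. Starting from test 3, we obtain $b(p,0)=1$ for every code $p$ on the run. By test 6, the run never halts.

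Conversely, suppose the run never halts, and let $H$ be its set of codes. Let the decoder answer $h=\min(t,1-t)$, with $b=1$ if $\xi\in H$ and $b=0$ otherwise. In test 4, send $(T_\rho p,1)$ if $p\in H$ and $(p,0)$ otherwise. In test 5, send $(p,0)$ if $p\in H$ and $(p,1)$ otherwise. The other tests prescribe their messages. All tests are passed. ∎

### C. Continuous protocols

The preceding reduction depends on exact equalities. For continuous protocols, we obtain undecidability with a fixed gap.

By the Novikov–Boone theorem, there is a finite two-dimensional simplicial complex $\Gamma$ in which contractibility of a given edge loop is undecidable [20]. Fix such a complex, with vertices $1,\dots,k$. Realize it in $\mathbb R^k$ by barycentric coordinates. A *non-face* is a nonempty set of vertices that is not a simplex. Every point of $\Gamma$ has some coordinate at least $1/3$, and has a zero coordinate in every non-face.

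A *loop* is a cyclic sequence $v_1,\dots,v_\ell$, with $\ell\ge3$, in which consecutive vertices are equal or adjacent. The following lemma is proved in the appendix.

**Lemma 3.** From a loop one can compute a convex polygon $X$ with sides $I_1,\dots,I_\ell$, and affine functions $d_r$ that are nonnegative on $X$ and vanish on $I_r$, such that:

(i) There is a map $\varphi:X\to\Gamma$ with $\varphi_{v_r}(x)\ge1/3$ whenever $d_r(x)\le1$. If the loop is contractible, $\varphi$ can be chosen continuous.

(ii) Suppose relatively open sets $O_1,\dots,O_k$ cover $X$, that $I_r\subseteq O_{v_r}$ for all $r$, and that $\bigcap_{v\in\sigma}O_v=\emptyset$ for every non-face $\sigma$. Then the loop is contractible.

We extend $\varphi$ to the plane by nearest-point projection onto $X$.

**Proposition 2.** From a loop one can compute a network on the triangle with the following properties. If the loop is contractible, a continuous protocol has $V_0=0$. Otherwise $V^{\rm con}\ge1/2$.

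*Proof.* Use messages $a\in[-3,3]^k$ and answers $c\in[0,1]$. Define the following boxes, called *obstacles*:

$$D_0=[-3,1]^k,\qquad D_\sigma=\{p\in[-3,3]^k:\ p_v\ge-1\text{ for all }v\in\sigma\},$$

where $\sigma$ runs over the non-faces. The tests are:

1. One test for each obstacle $D$, with $p\in D$: $a=p$ and $c=1$.
2. For $p\in X$: $|a|\le2$, $c=0$, and $a_{v_r}\ge2-4d_r(p)$ for all $r$.

Suppose the loop is contractible. Let the decoder answer $\max(0,1-\mathrm{dist}(a,\bigcup D))$, where the union runs over the obstacles. The tests of type 1 are passed by sending $p$. In test 2, send

$$a_v=\min(12\varphi_v(p),4)-2.$$

Some coordinate of $a$ equals $2$, and in each non-face some coordinate equals $-2$. Thus $a$ is at distance at least $1$ from every obstacle, and $c=0$. If $d_r(p)\le1$, then $a_{v_r}=2$. Otherwise $2-4d_r(p)\le-2\le a_{v_r}$. So test 2 is passed. All these maps are continuous, and Lemma 2 applies.

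Conversely, suppose a continuous protocol has $V_0\le\varepsilon$, with $0<\varepsilon<1/2$. For each obstacle $D$, Lemma 2 gives a continuous rule $a_D$ with $|a_D(p)-p|\le\varepsilon$.

Let $q$ be a point whose closed $\varepsilon$-ball lies in $D$. The map $p\mapsto q+p-a_D(p)$ sends this ball into itself. By Brouwer's theorem, it has a fixed point, at which $a_D(p)=q$. Hence the decoder's answer to $q$ is at least $1-\varepsilon$.

Now let $a(\cdot)$ be the continuous rule for test 2. The answer to $a(p)$ is at most $\varepsilon$, so the $\varepsilon$-ball around $a(p)$ is contained in no obstacle. It is contained in $[-3,3]^k$, since $|a(p)|\le2+\varepsilon$.

Put $O_v=\{p\in X:a_v(p)>0\}$. These open sets cover $X$, because of $D_0$. They have empty intersection over each non-face $\sigma$, because of $D_\sigma$. Finally, $a_{v_r}\ge2-\varepsilon$ on $I_r$. By Lemma 3(ii), the loop is contractible. ∎

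The machine and the complex are fixed, so the number of tests and all signal dimensions are fixed. This proves Theorem 1(b).

## IV. Algorithm

### A. Finding local contracts and controllers

In topological order, define finite sets of *scenarios*

$$\Omega_i=\mathrm{vert}(A_i)\times\prod_{j\in\mathrm{pa}(i)}\Omega_j .$$

For each $\omega=(\alpha,(\omega_j)_j)\in\Omega_i$, introduce a variable $u_i^\omega$ and put

$$o_i^\omega=\big(\alpha,(C_{ji}y_j^{\omega_j})_j\big),\qquad y_i^\omega=f_i(u_i^\omega,o_i^\omega).$$

These expressions are affine in the variables. Thus the following is a linear program:

$$\text{minimize }\tau\quad\text{subject to}\quad u_i^\omega\in U_i,\ \ g_i(y_i^\omega)\le\tau\quad\text{for all } i,\omega.\tag{2}$$

**Algorithm 1.**

1. Solve (2), and let $\tau^*$ be its optimum.
2. Give $S_i$ the local assumption $o_i\in Q_i=\mathrm{conv}\{o_i^\omega\}_\omega$ and the local guarantee $y_i\in K_i=\mathrm{conv}\{y_i^\omega\}_\omega$.
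3. Triangulate $Q_i$ without new vertices. For each vertex, choose one $\omega$ representing it and set $\pi_i(o_i^\omega)=u_i^\omega$.
4. Interpolate affinely on each simplex, and extend $\pi_i$ by Euclidean projection onto $Q_i$.

### B. Algorithm analysis

**Theorem 2 (Soundness).** On every graph, Algorithm 1 returns a continuous piecewise affine protocol with $V_0(\pi)\le\tau^*$.

*Proof.* The convex hull of a product is the product of the convex hulls. Hence $Q_i=A_i\times\prod_jC_{ji}K_j$, and the parents' guarantees imply the assumption of $S_i$.

For $o\in Q_i$, the pair $(\pi_i(o),o)$ is a convex combination of pairs $(u_i^\omega,o_i^\omega)$. Therefore $\pi_i(o)\in U_i$ and $y_i\in K_i$. By induction, all local guarantees hold. By convexity, $g_i\le\tau^*$ on $K_i$. ∎

**Theorem 3 (Completeness).** On a multitree, every protocol has $V_0(\pi)\ge\tau^*$.

*Proof.* Distinct parents of $i$ have disjoint sets of ancestors. By induction, a scenario $\omega\in\Omega_i$ is therefore an assignment of one vertex of $A_j$ to each ancestor $j$ of $i$. Let $u_i^\omega$ be the control that $\pi$ produces under these external inputs. Then $y_i^\omega$ is the corresponding output, so these controls are feasible in (2) with $\tau=V_0(\pi)$. ∎

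Together with (1), these theorems prove Theorem 1(a).

**Remark 1.** On a multitree, (2) has size at most exponential in the input length. The proof of Theorem 3 remains valid if each controller reads the external inputs of all its ancestors. Thus, on a multitree, this partially nested information pattern gives no advantage over local information.

### C. Shallow graphs

On a shallow graph, the parents of a node can be correlated through a common root. We handle this by letting contracts depend on the root inputs.

In this subsection, $e$ collects the external inputs of the roots only. It ranges over $A=\prod_sA_s\subseteq\mathbb R^d$. After affine changes of coordinates, we may assume that $A\supseteq[-1,1]^d$ and that $U_s$ is full-dimensional for each root $s$. Dimension zero is allowed.

For a non-root $i$, let $R_i$ be its root parents and $P_i$ its other parents. Let $R_i^\circ$ consist of those $s\in R_i$ for which the edge $s\to i$ is the only path from $s$ to $i$.

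**Lemma 4.** Let $\mathcal G$ be shallow, let $j\in P_i$, and let $v$ be an ancestor of $j$. If $v\in R_i$, or if $v$ is an ancestor of another member of $P_i$, then $v\in R_j^\circ$.

*Proof.* Take any path from $v$ to $j$ and extend it to $i$. By hypothesis, there is a second path from $v$ to $i$ with a different last edge. From their last common node before $i$, the two paths form a bypass. That node is a root, so it equals $v$, and the first path has at most two edges. Since $j$ is not a root, the chosen path from $v$ to $j$ is a single edge. ∎

The signal from a root $s$ to a child $i$ has the form $L_{si}e_s+B_{si}u_s+\text{const}$. Define a linear map $Z_i$ with one block for each $s\in R_i^\circ$:

$$(Z_ie)_s=\begin{cases}e_s,&B_{si}\ne0,\\ L_{si}e_s,&B_{si}=0.\end{cases}$$

Let $1/\delta$ be a positive integer, and let $F=A\cap\delta^2\mathbb Z^d=\prod_sF_s$. For each root $s$ and each $e_s\in F_s$, introduce a variable $u_s^{e_s}\in U_s$, with output $y_s^{e_s}$.

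For a non-root $i$ and $e\in F$, let $\Omega_i(e)$ consist of all tuples $\omega=(e',\alpha,(\omega_j)_{j\in P_i})$ with

$$e'\in F,\qquad Z_ie'=Z_ie,\qquad \alpha\in\mathrm{vert}(A_i),\qquad\omega_j\in\Omega_j(e').$$

Each such tuple has a variable $u_i^\omega\in U_i$. Its output $y_i^\omega$ is computed from the external input $\alpha$ and the parent outputs $y_s^{e'_s}$ and $y_j^{\omega_j}$. Let $\tau_\delta$ be the least achievable common upper bound on the guarantee functions at all these outputs, including those of the roots. This is again the optimum of a linear program.

**Theorem 4 (Approximation).** For a network on a shallow graph,

$$\tau_\delta\le V^{\rm all}\le V^{\rm rob}\le\tau_\delta+C\delta,$$

where $C$ is computable from the network and independent of $\delta$.

*Proof.* All constants in $O(\cdot)$ below are computable from the network.

*Step 1: the lower bound.* Fix a protocol with error-free readings. Let $u_s^{e_s}$ be its root controls. For $e\in F$, let $Y_i(e)$ be the set of values of $y_i$ over all runs whose root input $e'$ satisfies $Z_ie'=Z_ie$.

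Every value in $Y_j(e)$ occurs in a run with $e'_s=e_s$ for all $s\in R_j^\circ$. Indeed, such a root affects $y_j$ only through the signal on $s\to j$, and that signal is determined by $(Z_je')_s$.

Given values $y_j\in Y_j(e)$ for $j\in P_i$, choose one such run for each $j$ and restrict it to the ancestors of $j$. By Lemma 4, these restrictions agree where they overlap, and they agree with $e$ on $R_i$. So they combine into a single run that agrees with $e$ on $R_i$ and has any prescribed external input at $i$. In that run, $y_i\in Y_i(e)$.

By induction, we can therefore choose all variables so that $y_i^\omega\in Y_i(e)$ whenever $\omega\in\Omega_i(e)$. Hence $\tau_\delta\le V_0(\pi)$.

*Step 2: contracts on the grid.* Take an optimal solution of the program, and put

$$K_i(e)=\mathrm{conv}\{y_i^\omega:\omega\in\Omega_i(e)\}.$$

This set depends only on $Z_ie$, and $g_i\le\tau_\delta$ on it. As in Theorem 2, the following holds for each $e\in F$.

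> (∗) If the root parents of $i$ output $y_s^{e_s}$ and every $j\in P_i$ outputs a point of $K_j(e)$, then for each external input in $A_i$ some control puts $y_i$ in $K_i(e)$.

*Step 3: smoothing.* For $e\in A$, let $\mu_e$ be the uniform distribution on the grid points in $(1-\delta)e+[-\delta,\delta)^d$. This cube lies in $A$ and has $2/\delta$ grid points along each axis.

Let $\bar u_s(e_s)$, $\bar y_s(e_s)$ and $\bar K_i(e)$ be the averages of $u_s^{e'_s}$, $y_s^{e'_s}$ and $K_i(e')$ over $e'\sim\mu_e$. Sets are averaged by Minkowski addition. The first two averages depend only on $e_s$, because $\mu_e$ is a product distribution. Averaging the controls shows that (∗) holds for the barred objects at every $e\in A$. By convexity, the bound $\tau_\delta$ also persists.

We claim that, in Hausdorff distance,

$$|Z_ie-Z_ie'|=O(\delta^2)\ \Longrightarrow\ \mathrm{dist}_H\big(\bar K_i(e),\bar K_i(e')\big)=O(\delta).\tag{3}$$

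The space $\ker Z_i$ has a basis of integer vectors. Hence $(1-\delta)(e'-e)$ is within $O(\delta^2)$ of some vector $t\in\delta^2\mathbb Z^d\cap\ker Z_i$. The cube for $e'$ thus differs from the $t$-translate of the cube for $e$ by $O(1)$ grid steps along each axis. Since $Z_it=0$, the images of $\mu_e$ and $\mu_{e'}$ under $Z_i$ are within $O(\delta)$ in total variation. The sets $K_i$ are convex, uniformly bounded and determined by this image. This proves (3).

*Step 4: signaling from the roots.* Assume $\eta\le\delta^2$. Each root $s$ rounds its reading to the nearest point $\hat e_s$ of a fixed finite $\delta^2$-dense subset of $A_s$, of size $N$. We show that it can announce $\hat e_s$ to every child $i$ with $B_{si}\ne0$, using a control within $O(\delta)$ of $\bar u_s(\hat e_s)$. If there is no such child, it applies $\bar u_s(\hat e_s)$.

Number these children $1,\dots,r$. Choose an interior point $u^c$ of $U_s$ and a vector $\zeta$ such that $u^c+\zeta\in U_s$ and $B_{si}\zeta\ne0$ for all $i\le r$. The root will apply

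$$u_s=(1-\delta)\bar u_s(\hat e_s)+\delta u^c+t\zeta\in U_s,\qquad t\in[0,\delta].$$

After rescaling, one coordinate received by child $i$ equals $t+\beta_i$. The root knows the offset $\beta_i$ to within $O(\eta)$.

For child $i$, cut the real line into cells of length $\delta/(6N)^i$, labeled cyclically by the $N$ possible announcements. Start with $J_0=[0,\delta]$. Using the estimated offset, choose $J_i\subseteq J_{i-1}$ so that $J_i+\beta_i$ is the middle third of a cell labeled $\hat e_s$. This is possible because $J_{i-1}$ is at least $2N\ge N+1$ such cells long. Take $t\in J_r$. If $\eta>0$ is small enough, every child reads the correct label.

*Step 5: the other controllers.* A non-root $i$ now knows $Z_i\hat e$ to within $O(\delta^2)$. It decodes the blocks with $B_{si}\ne0$ and reads the others directly. It selects $e^i\in A$ with $Z_ie^i$ closest to its estimate. It then chooses a control minimizing the distance from its predicted output to $\bar K_i(e^i)$.

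Each root output is within $O(\delta)$ of $\bar y_s(\hat e_s)$. Suppose that each $y_j$, $j\in P_i$, is within $O(\delta)$ of $\bar K_j(\hat e)$. By (∗), some control puts $y_i$ within $O(\delta)$ of $\bar K_i(\hat e)$. By (3) and $\eta\le\delta^2$, the chosen control does so too. Induction over the nodes gives this estimate everywhere. The functions $g_i$ are Lipschitz, so $V_\eta\le\tau_\delta+O(\delta)$. ∎

## V. Illustrative Examples

The first example shows how local contracts lose information on a bypass. The others show why Theorem 1(a) requires local specifications and memoryless subsystems.

**Example 1.** On the triangle, let $S_1$ send $e_1\in[-1,1]$ to both children, and let $S_2$ forward it. Let $g_3$ be the absolute difference of the two signals reaching $S_3$. The violation is $0$. Program (2) treats the signals as independent and gives $\tau^*=2$. The program of Section IV-C gives $\tau_\delta=0$.

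**Example 2 (coupled guarantee).** Delete the monitor from a triangle test network. Impose its constraints as one polyhedral guarantee on the outputs of the encoder and the decoder. The graph is now a single edge, and Propositions 1 and 2 still apply.

**Example 3 (coupled assumption).** Use the path $S_1\to S_2\to S_3$, with the additional assumption $e_3=e_1$. The decoder $S_2$ forwards $(a,c)$, so $S_3$ has all the monitor's data. The guarantees are local, and Propositions 1 and 2 again apply.

**Example 4 (memory).** Consider a cascade $S_1\to S_2$ of time-varying linear systems with direct feedthrough, over two time steps. In the first step, $S_1$ stores its external input and sends $a$, while $S_2$ chooses $c$ and stores $(a,c)$. In the second step, no control is applied and $S_1$ outputs its stored input. The local guarantee of $S_2$ then acts as the monitor. Propositions 1 and 2 therefore apply to this cascade as well.

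## VI. Case Study: Witsenhausen's Information Pattern

A test network on $\mathcal W_1$ or $\mathcal W_2$ has the information pattern of [5]. The first controller sees the initial data, and the second sees the first one's action through additive noise. Our version has bounded noise, polyhedral constraints, and a public input observed by both. The action and the noise are scalars.

**Proposition 3.** From a loop one can compute a network on $\mathcal W_1$, and one on $\mathcal W_2$, with the following properties. If the loop is contractible, some protocol has $V_\eta=0$ for some $\eta>0$. Otherwise $V^{\rm rob}\ge1/2$.

*Proof.* The public input $x$ ranges over the polygon $X$ of Lemma 3. Take $a\in[0,10k+10]$, $w\in[-2,2]$ and $c=(h,b)\in[0,1]^k\times[0,1]$. There are three families of tests.

1. For each vertex $v$, two tests, with $p\in[0,10v-5]$ and $p\in[10v+5,10k+10]$ respectively: $|a-p|\le1/4$ and $kh_v\le0$.
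2. For $(\sigma,\beta)=(\{1,\dots,k\},1)$, and for each pair $(\sigma,\beta)$ with $\sigma$ a non-face and $\beta=0$: $10\le a\le10k$, $\sum_{v\in\sigma}h_v\ge1$ and $b=\beta$.
3. For each vertex $v$: $a=10v$, and $b\ge1-d_r(x)$ for all $r$ with $v_r=v$.

Suppose the loop is contractible. Choose $0<\eta\le1/20$ so that the continuous map $\varphi$ varies by less than $1/6$ over distances up to $2\eta$.

Let $(\tilde x,\tilde y)$ be the decoder's reading. If $|\tilde y-10v|\le5/2$ for a vertex $v$, the decoder takes $h$ to be the $v$th unit vector. It then sets $b=1$ if $\varphi_v(\tilde x)>1/6$, and $b=0$ otherwise. If there is no such $v$, it answers zero.

The encoder uses the following rules.

- In family 1, it sends its reading of $p$, projected onto the message interval. Then $|\tilde y-10v|\ge3-2\eta>5/2$, so $h_v=0$.
- In family 2, it evaluates $\varphi$ at its own reading of $x$. It picks $v\in\sigma$ with $\varphi_v\ge1/3$ if $\beta=1$, and with $\varphi_v=0$ if $\beta=0$. It sends $10v$. The two readings of $x$ differ by at most $2\eta$, so $h_v=1$ and $b=\beta$.
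- In family 3, it sends $10v$. If $v_r=v$ and $d_r(x)\le1$, then $\varphi_v(x)\ge1/3$, so $b=1$. If $d_r(x)>1$, the inequality holds automatically.

All tests are passed, and Lemma 2 gives $V_\eta=0$.

Conversely, suppose $V_\eta(\pi)\le\varepsilon<1/2$ for some $\eta>0$. We may assume $\eta\le1/20$. Regard $h$ and $b$ as functions of the decoder's reading. Throughout, let the encoder read without error.

In family 1, the message is within $1$ of $p$. The noise can therefore make $a+w$ equal any point of $[p-1,p+1]$. Thus, for every $x\in X$,

$$h_v(x,y)\le\varepsilon/k\qquad\text{whenever } 0\le y\le10k+10\text{ and }|y-10v|\ge4.\tag{4}$$

Fix $x\in X$ and a test $(\sigma,\beta)$ of family 2, and let $a$ be the message. Every $y\in[a-2,a+2]$ lies in $[0,10k+10]$ and satisfies

$$\sum_{v\in\sigma}h_v(x,y)\ge1-\varepsilon>\varepsilon.$$

By (4), the interval $[a-2,a+2]$ is covered by the disjoint open intervals $(10v-4,10v+4)$ with $v\in\sigma$. Being connected, it lies in one of them. Hence $|a-10v|<2$ for some $v\in\sigma$.

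Choose the noise so that $a+w=10v$, and vary the decoder's error in reading $x$. We obtain

$$|b(x',10v)-\beta|\le\varepsilon\qquad\text{for all }x'\text{ with }|x'-x|\le\eta.\tag{5}$$

Let $O_v$ be the interior, relative to $X$, of $\{x\in X:b(x,10v)>1/2\}$. With $\beta=1$, (5) shows that these sets cover $X$. With $\beta=0$, it shows that their intersection over any non-face is empty.

Finally, let $x\in I_r$. In the test of family 3 for $v_r$, the message is within $\varepsilon$ of $10v_r$. Choosing the noise as before gives $b(x',10v_r)\ge1-\varepsilon$ whenever $|x'-x|\le\eta$. Hence $I_r\subseteq O_{v_r}$. By Lemma 3(ii), the loop is contractible. ∎

The number of tests and all dimensions depend only on $\Gamma$. Lemma 1, Theorem 4 and Proposition 3 now give Theorem 1(c).

The same constructions show when a restriction on the controllers costs nothing.

**Corollary 1.** The equality $V^{\rm con}=V^{\rm all}$ holds for all networks on $\mathcal G$ if and only if $\mathcal G$ is a multitree. The equality $V^{\rm rob}=V^{\rm all}$ holds for all networks on $\mathcal G$ if and only if $\mathcal G$ is shallow.

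*Proof.* Sufficiency follows from Theorems 1(a) and 4. For necessity, apply Propositions 2 and 3 to a noncontractible loop. The protocols constructed in their proofs still pass all tests at $\eta=0$ when the map $\varphi$ of Lemma 3(i) is discontinuous. Thus $V^{\rm all}=0$, while the other value is at least $1/2$. ∎

## VII. Conclusion

We classified the system graphs of memoryless linear networks with local polytopic specifications. On multitrees, local contracts are complete and synthesis is a linear program. On the remaining shallow graphs, exact synthesis is undecidable, but linear programs approximate the optimum of noise-tolerant controllers. Every other graph contains Witsenhausen's information pattern, and that optimum is then not computable.

One value remains unclassified. Theorem 4 shows that $V^{\rm all}$, which allows both discontinuous controllers and perfect sensors, is computable on shallow graphs. We have not determined on which other graphs it is computable.

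## Appendix

### Proof of Lemma 3

Choose a rational convex polygon $X$ with $\ell$ sides and the origin in its interior. Define $\gamma:\partial X\to\Gamma$ as follows. It sends the midpoint of $I_r$ to the vertex $v_r$. It sends the common endpoint of $I_r$ and $I_{r+1}$ to the midpoint of $v_r$ and $v_{r+1}$. It is affine on each half-side. Then $\gamma$ parametrizes the loop, and $\gamma_{v_r}\ge1/2$ on $I_r$.

Extend $\gamma$ to the annulus $X\setminus\mathrm{int}(X/2)$ by making it constant along rays. Let $d_r$ be an affine function that is nonnegative on $X$ and vanishes there exactly on $I_r$. Multiply $d_r$ by a positive integer so large that $\{x\in X:d_r(x)\le1\}$ lies in the annulus and $\gamma_{v_r}\ge1/3$ on it. Such an integer exists by compactness. It can be found by trial, since the condition is a first-order statement over the reals and hence decidable.

For (i), extend $\gamma$ over the interior of $X/2$ by a constant vertex. If the loop is contractible, extend it continuously instead.

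For (ii), take a continuous partition of unity $\chi=(\chi_1,\dots,\chi_k)$ on $X$, with $\chi_v=0$ outside $O_v$. For each $x$, the set $\sigma(x)=\{v:x\in O_v\}$ spans a simplex of $\Gamma$ containing $\chi(x)$. So $\chi$ maps $X$ continuously into $\Gamma$, and its restriction to $\partial X$ is contractible.

Parametrize the loop by a map $\gamma':\partial X\to\Gamma$ that equals $v_r$ along $I_r$, except on short arcs around the corners. On the arc around the corner between $I_r$ and $I_{r+1}$, let it move from $v_r$ to $v_{r+1}$. Choose this arc inside the open set $O_{v_r}\cap O_{v_{r+1}}$. Then $\gamma'(x)$ and $\chi(x)$ both lie in the simplex spanned by $\sigma(x)$. The straight-line homotopy between them stays in $\Gamma$, so the loop is contractible. ∎
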